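\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{\LARGE\bf Optimal Dimension-Free Rates of Lagrangian Methods\\ under Non-Lipschitz Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The IPLUX algorithm of Wu, Wang, and Lu solves convex problems with coupling nonlinear constraints at rate $O(1/k)$ when the constraint functions are Lipschitz continuous. We determine how far this assumption can be relaxed for methods in which each agent, at each iteration, minimizes a regularized local Lagrangian. Suppose that the local domains have diameter at most one, the constraint functions have a concave modulus of continuity $\omega$, and the error is the objective gap plus a multiple of the Euclidean norm of the violation. We prove that the best dimension-free error after $k$ iterations is $\Theta(\omega(k^{-1/2})k^{-1/2})$. Hence, a dimension-free $O(1/k)$ rate is possible only in the Lipschitz case. The lower bound allows randomization, arbitrary adaptive regularizers, publicly known domains, and unlimited communication. It does not cover augmented Lagrangian subproblems. With unlimited communication, we also find the optimal rate for strongly convex objectives. Finally, we show that the obstruction lies in the geometry of the domains: if they are balls, or have self-concordant barriers with bounded parameter, then a distributed Lagrangian method attains $O(1/k)$ for convex constraint functions that are merely continuous and bounded.
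\end{abstract}

\section{Introduction}\label{sec:intro}

We study how fast a network of $n$ agents can solve
\begin{equation}\label{eq:prob}
\begin{split}
\underset{x_1\in X_1,\ldots,x_n\in X_n}{\operatorname{minimize}}~~&F(\mathbf{x}):=\sum_{i=1}^n f_i(x_i)\\
\operatorname{subject~to}~~~~&\sum_{i=1}^n g_i(x_i)\le \mathbf{0}_p .
\end{split}
\end{equation}
Here, agent $i$ owns a compact convex set $X_i\subset\R^{d_i}$, a convex cost $f_i$, and a map $g_i:X_i\to\R^p$ with convex components. None of these functions has to be differentiable or Lipschitz continuous.

The integrated primal-dual proximal algorithm (IPLUX) of Wu, Wang, and Lu \cite{WWL} solves \eqref{eq:prob} at rate $O(1/k)$ under two assumptions besides convexity: Slater's condition and Lipschitz continuity of the $g_i$'s. Its local step is attractive because $g_i$ enters only through a nonnegative combination of its components, as in dual decomposition. Dual decomposition, however, needs no Lipschitz continuity on compact domains, a difference recorded in \cite[Table~II]{WWL}. We ask whether a method with local steps of this kind can keep the $O(1/k)$ rate without the Lipschitz assumption and, if not, what its best rate is.

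\subsection{Motivating Examples}

\subsubsection{Resource Allocation with Diminishing Returns}
If agent $i$ produces $\sqrt{x_i}$ from an input $x_i\in[0,1]$, then a total demand $b$ is expressed by $g_i(x_i)=b/n-\sqrt{x_i}$. This function is H\"older continuous with exponent $1/2$, but is not Lipschitz continuous.

\subsubsection{Entropy Requirements}
If each $x_i$ is a probability vector, then a lower bound on the total entropy involves the function $s\ln s$, whose slope is unbounded near zero.

\subsubsection{Steep Resource Usage}
A resource usage may have a moderate range and still rise steeply near a capacity limit. A Lipschitz constant then exists, but a bound proportional to it may say little.

\subsection{Literature Review}

Distributed dual decomposition \cite{Falsone17} converges on compact domains without Lipschitz continuity, and the dual subgradient method in \cite{Liang} has rate $O(\ln k/\sqrt{k})$. The virtual-queue algorithm \cite{YuNeely} and IPLUX \cite{WWL} add a proximal term to the Lagrangian and reach $O(1/k)$, with a proximal weight that dominates the squared Lipschitz constant of the constraints. Other methods ask more of the agents: the subproblem in \cite{RSDD} contains $g_i$ as a constraint, and that in \cite{ALT} contains a quadratic penalty on $g_i$. Such subproblems are outside our scope.

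Lower bounds of order $1/k$ are known for linear constraints accessed through matrix-vector products \cite{Nem92,OuyangXu}. For distributed problems, \cite{Yarm24,Yarm26} give lower bounds under affine coupling constraints, and \cite{Luo26} treats gradient-span methods for saddle problems. These bounds are expressed through operator norms, condition numbers, or Lipschitz constants, so they do not show what is lost when no Lipschitz constant is available. The classical bounds for nonsmooth and H\"older-smooth minimization \cite{NY,GN} can be applied to the dual of \eqref{eq:prob}, but then they describe only the \emph{unregularized} Lagrangian. Regularization is precisely how \cite{YuNeely,WWL} overcome them.

On the algorithmic side, the exponent $(1+\nu)/2$ that we obtain for $\nu$-H\"older constraints is familiar from variational inequalities with H\"older continuous operators \cite{Nem04}. That theory does not apply directly to \eqref{eq:prob}, whose saddle operator contains subgradients of the $g_i$'s. H\"older smoothness of the dual is exploited in \cite{Yurtsever}, and self-concordant barriers are used in \cite{TranDinh} to smooth the dual under linear coupling constraints. We are not aware of an earlier lower bound for regularized Lagrangian steps that separates non-Lipschitz from Lipschitz constraints.

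\subsection{Contributions and Paper Organization}

Throughout, the domains have diameter at most one, constraints and multipliers are measured in the Euclidean norm, and the number $k$ of iterations is known to the agents. Our results are the following.
\begin{enumerate}
\item For every concave modulus of continuity $\omega$, every randomized Lagrangian method (Definition~\ref{def:method}) has error $\Omega(\omega(k^{-1/2})k^{-1/2})$ on some instance whose dimensions are polynomial in $n$ and $k$. The bound holds for the violation alone on problems with zero objective, and for the absolute objective error alone on problems with bounded multipliers.
\item A distributed method matches this bound on every fixed connected graph. Thus, $\nu$-H\"older constraints have the optimal dimension-free rate $k^{-(1+\nu)/2}$. For strongly convex objectives and unlimited communication, the optimal rate of the penalized error \eqref{eq:err} is $k^{-(1+\nu)/(2-\nu)}$.
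\item If the domains have self-concordant barriers with parameter $\vartheta$, the same method attains $O(\sqrt{\vartheta}\,\omega(\vartheta^{-1/2})/k)$ on every fixed connected graph. In particular, bounded constraint functions suffice for $O(1/k)$ on balls, and for $O(\sqrt d/k)$ in local dimension $d$. In the latter case, a polynomial dependence on $d$ is unavoidable.
\end{enumerate}

Section~\ref{sec:form} specifies the problems and methods under consideration. Section~\ref{sec:hard} constructs the hard instances, and Section~\ref{sec:alg} describes the matching algorithm. Section~\ref{sec:analysis} states the bounds, and Section~\ref{sec:conclusion} closes with open questions. All proofs are in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the componentwise positive part. Inequalities between vectors are componentwise. The convex hull and the interior of a set are denoted by $\operatorname{conv}$ and $\operatorname{int}$. For a word $\alpha=(\alpha_1,\ldots,\alpha_m)$ and $0\le t\le m$, $\alpha_{\le t}$ is its prefix of length $t$. A \emph{modulus} is a nondecreasing concave function $\omega:(0,\infty)\to(0,\infty)$. Every modulus is continuous and satisfies
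\begin{equation}\label{eq:modulus}
\min\{1,r/\delta\}\,\omega(\delta)\le\omega(r)\le\max\{1,r/\delta\}\,\omega(\delta),\quad\forall r,\delta>0.
\end{equation}

\section{Problem Formulation}\label{sec:form}

\subsection{Problem Class}

Fix a modulus $\omega$ and a number $\kappa\ge0$.

\begin{assumption}\label{asm:prob}
The data of \eqref{eq:prob} have the following properties:
\begin{enumerate}[(a)]
\item Each $X_i$ is compact and convex, with diameter at most $1$.
\item Each $f_i$ is continuous, and $f_i-\frac{\kappa}{2}\|\cdot\|^2$ is convex on $X_i$.
\item Each $g_i$ is continuous and has convex components. Moreover, $\|g_i(x)\|\le\omega(1)$ on $X_i$, and $\|g_i(x)-g_i(x')\|\le\omega(\|x-x'\|)$ for all distinct $x,x'\in X_i$.
\item The problem is feasible.
\end{enumerate}
\end{assumption}

The choice $\omega(r)=Lr^\nu$ gives Lipschitz constraints for $\nu=1$, H\"older constraints for $0<\nu<1$, and constraints that are only bounded and continuous for $\nu=0$. The dimensions $d_i$ and $p$ are unrestricted.

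Let $F^\star$ be the optimal value. Given $\rho>0$, we evaluate $\mathbf{x}\in X_1\times\cdots\times X_n$ by
\begin{equation}\label{eq:err}
\err(\mathbf{x})=\frac1n\Bigl(F(\mathbf{x})-F^\star+\rho\Bigl\|\Bigl[\sum_{i=1}^n g_i(x_i)\Bigr]_+\Bigr\|\Bigr).
\end{equation}
A \emph{multiplier} is a vector $\lambda^\star\ge\mathbf{0}$ such that $F(\mathbf{x})+\langle\lambda^\star,\sum_i g_i(x_i)\rangle\ge F^\star$ for all such $\mathbf{x}$. If there is one with $\|\lambda^\star\|\le\rho/2$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:twosided}
\frac1n|F(\mathbf{x})-F^\star|\le\err(\mathbf{x}),\qquad
\frac1n\Bigl\|\Bigl[\sum_{i=1}^n g_i(x_i)\Bigr]_+\Bigr\|\le\frac{2}{\rho}\err(\mathbf{x}).
\end{equation}

\subsection{Lagrangian Methods}

A \emph{query} of agent $i$ is a pair $(\lambda,\varphi)$, where $\lambda\ge\mathbf{0}_p$ and $\varphi:X_i\to\R\cup\{+\infty\}$ is lower semicontinuous and somewhere finite. Its \emph{answer} is a point
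\begin{equation}\label{eq:oracle}
x\in\operatorname*{arg\,min}_{x'\in X_i}~f_i(x')+\langle\lambda,g_i(x')\rangle+\varphi(x'),
\end{equation}
together with the germ of $g_i$ at $x$. The germ comprises everything that is determined by the restrictions of $g_i$ to arbitrarily small neighborhoods of $x$, such as $g_i(x)$ and the subdifferentials of all its components. Ties in \eqref{eq:oracle} are broken by taking the lexicographically smallest minimizer.

\begin{definition}\label{def:method}
In each iteration of a \emph{Lagrangian method}, the $n$ agents make one query each, in parallel. After $k$ iterations, the method outputs $\hat{\mathbf{x}}\in X_1\times\cdots\times X_n$. The queries and the output may depend on $k,p,\omega,\kappa,\rho$, on all the $X_i$'s and $f_i$'s, on the earlier answers of all agents, and on a shared random seed.
\end{definition}

Definition~\ref{def:method} places no limit on communication, memory, or computation, and it does not require $\varphi$ to be convex. Taking $\varphi=0$ yields dual decomposition. Taking the indicator function of a point yields first-order methods with access to the full Jacobian. Bregman, variable-metric, and barrier terms are all permitted. The $x_i$-update of IPLUX is also a query, because the coefficients of the constraint functions in it are nonnegative and its remaining terms can be absorbed into $\varphi$. The initialization of IPLUX takes one more query.

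\section{Hard Instances}\label{sec:hard}

The construction is a chain in which each iteration uncovers one link. As in \cite{WS,DG}, the links have flat regions that hide them from randomized and parallel queries. The final estimate is the familiar one that a unit mass spread over $K$ coordinates has norm at least $K^{-1/2}$ \cite{Jaggi}.

Two further ingredients are needed here. First, the links must be steep while the constraint map stays bounded on a domain that the method \emph{knows}. We achieve this with a polytope built from a tree. Second, the constraints cannot be hidden by a random rotation, which would destroy their convexity. We hide them among decoys instead.

Given $n$ and $k$, let $K=k+1$, choose a prime $N\in[96nK^2,192nK^2]$, and set
\begin{equation}\label{eq:params}
\eta=\frac1{8K},\qquad \varepsilon=\frac1{KN},\qquad J=KN^2 .
\end{equation}

\subsection{Public Domain}

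Let $\mathbb{F}$ be the field with $N$ elements. For a word $\alpha\in\mathbb{F}^t$ with $1\le t\le K$, let $z(\alpha)\in\R^{\mathbb{F}\times\mathbb{F}}$ be $N^{-1/2}$ times the indicator vector of the graph of the polynomial $s\mapsto\sum_{l=1}^t\alpha_ls^{l-1}$. This is the Reed--Solomon encoding \cite{RS}, and its only purpose is to keep the dimension polynomial. Distinct polynomials of degree less than $K$ agree at fewer than $K$ points. Hence,
\begin{equation}\label{eq:code}
\|z(\alpha)\|=1,\qquad 0\le\langle z(\alpha),z(\alpha')\rangle\le K/N\le\eta/2
\end{equation}
whenever $\alpha\ne\alpha'$ have the same length.

We write points of $\R\times(\R^{N^2})^K$ as $y=(y_0,y_1,\ldots,y_K)$. To each word $\alpha$ of length $t\in\{0,\ldots,K\}$ we assign
\[
y(\alpha)=\bigl(1,z(\alpha_{\le1}),\ldots,z(\alpha_{\le t}),\mathbf{0},\ldots,\mathbf{0}\bigr),
\]
and we define the polytopes
\[
Y_1=\operatorname{conv}\{y(\alpha):\alpha\text{ has length at most }K\},\qquad Y_0=\operatorname{conv}(Y_1\cup\{\mathbf{0}\}).
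\]
Below, $Y$ stands for either of them.

\subsection{Hidden Constraints}

The hidden data are a word $\xi\in\mathbb{F}^K$, indices $j_1,\ldots,j_K\in\{1,\ldots,J\}$, and a bit $\sigma\in\{0,1\}$. The linear functions
\[
w_0(y)=y_0,\qquad w_t(y)=\langle z(\xi_{\le t}),y_t\rangle\ \ (1\le t<K),\qquad w_K(y)=\sigma\langle z(\xi),y_K\rangle
\]
measure how much of $y$ follows $\xi$ to depth $t$. For $t=1,\ldots,K$, let
\[
\psi_t=[w_{t-1}-w_t-2\eta]_+,\qquad \pi_t=[w_t-\eta]_+ .
\]
The map $G:Y\to\R^{KJ}$ consists of $K$ groups of $J$ components each:
\begin{equation}\label{eq:G}
G_{t,j}(y)=\begin{cases}\psi_t(y)-\varepsilon,&\text{if }j=j_t,\\ \varepsilon\pi_t(y)-\varepsilon,&\text{otherwise.}\end{cases}
\end{equation}
The component $(t,j_t)$ asks that the mass at depth $t-1$ move on to depth $t$. The other components are decoys. They are always satisfied, but in a Lagrangian they penalize this same move. A vector $\lambda$ chosen without knowledge of $j_t$ is likely to give the decoys the larger total effect.

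\subsection{Scaling}

For $0<\delta\le1/\sqrt{6k}$, we give every agent the same data
\begin{equation}\label{eq:instance}
X_i=\delta Y,\qquad g_i(x)=a\,G(x/\delta),\qquad a=\omega(\delta)/4 .
\end{equation}
Thus, $d_i=1+KN^2=O(n^2k^5)$ and $p=K^2N^2=O(n^2k^6)$. The costs $f_i$ will be linear or quadratic, and independent of the hidden data.

\section{Algorithm}\label{sec:alg}

The matching method combines known tools: smoothing of the dual \cite{Nes05}, acceleration with an inexact smoothness bound \cite{DGN}, and a quadratic penalty on disagreement \cite{LFYL}. What has to be supplied is a regularizer that smooths the dual although $g_i$ is not Lipschitz continuous.

\subsection{Regularizers}

Each agent uses one convex function $\varphi_i$ in all its queries. We require constants $M>0$ and $\tau,\Gamma\ge0$ with the following properties.

\begin{assumption}\label{asm:reg}
For each $i$, the following hold:
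\begin{enumerate}[(a)]
\item If $\lambda\ge\mathbf{0}$ and $x$ minimizes $\mathcal{L}:=f_i+\langle\lambda,g_i\rangle+\varphi_i$ over $X_i$, then
\[
\mathcal{L}(x')\ge\mathcal{L}(x)+\frac1{2M}\|g_i(x')-g_i(x)\|^2-\tau,\quad\forall x'\in X_i .
\]
\item $\varphi_i(\frac{x+x'}2)\le\varphi_i(x)+\Gamma$ for all $x,x'\in X_i$.
\end{enumerate}
\end{assumption}

Condition (b) replaces the usual requirement that the regularizer be bounded. It admits barriers and avoids a factor $\ln k$ in the analysis. Explicit regularizers and constants are given in \eqref{eq:quadreg} and \eqref{eq:barreg}.

\subsection{Distributed Implementation}

Let $n\ge2$ agents communicate over a connected undirected graph. Let $W$ be its Laplacian, scaled to have largest eigenvalue $1$, and let $1/\chi$ be the smallest positive eigenvalue of $W$. For $n=1$, put $W=0$ and $\chi=0$. Algorithm~\ref{alg:main} uses $\gamma=k\sqrt{\chi}\,\omega(1)/(2\rho)$ and the projection $\Pi_\Lambda$ onto $\Lambda=\{\lambda\ge\mathbf{0}_p:\|\lambda\|\le\rho\}$. Each iteration takes one query and one exchange between neighbors.

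\begin{algorithm}[!htb]
\caption{Regularized Dual Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE Each agent $i$ sets $q_i(0)=v_i(0)=\mathbf{0}_p$.
\FOR{$t=1,\ldots,k$, with $\theta_t=2/(t+1)$,}
\STATE Each agent $i$ sends $u_i(t)=(1-\theta_t)v_i(t-1)+\theta_tq_i(t-1)$ to its neighbors.
\STATE Each agent $i$ obtains $x_i(t)$ from the query $(u_i(t),\varphi_i)$.
\STATE Each agent $i$ sets $e_i(t)=g_i(x_i(t))-\gamma\sum_jW_{ij}u_j(t)$.
\STATE Each agent $i$ sets $q_i(t)=\Pi_\Lambda\bigl(q_i(t-1)+\frac{t}{2(M+\gamma)}e_i(t)\bigr)$ and $v_i(t)=(1-\theta_t)v_i(t-1)+\theta_tq_i(t)$.
\ENDFOR
\STATE Each agent $i$ outputs $\bar x_i=\frac{2}{k(k+1)}\sum_{t=1}^kt\,x_i(t)$.
\end{algorithmic}
\end{algorithm}

When communication is unlimited, as in Definition~\ref{def:method}, the agents may instead use $\gamma=0$ and $e_i(t)=\frac1n\sum_jg_j(x_j(t))$. We call this the \emph{averaging version} of Algorithm~\ref{alg:main}.

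\section{Convergence Analysis}\label{sec:analysis}

The optimal rate is governed by the value of $\omega$ at a single scale. Define
\begin{equation}\label{eq:rate}
\delta_k=\max\bigl\{\delta\in(0,k^{-1/2}]:\ \kappa k^{3/2}\delta^2\le\rho\,\omega(\delta)\bigr\},\qquad
R_k=\frac{\rho\,\omega(\delta_k)}{\sqrt k}.
\end{equation}
The maximum exists because $\omega(\delta)/\delta^2$ is continuous, strictly decreasing, and unbounded near zero. Note that $\kappa k\delta_k^2\le R_k$, with equality if $\delta_k<k^{-1/2}$. For $\kappa=0$, we simply have $R_k=\rho\,\omega(k^{-1/2})k^{-1/2}$.

\subsection{Lower Bounds}

We first verify that the hard instances have the prescribed modulus.

\begin{proposition}\label{prop:instance}
For every choice of the hidden data, $0\le w_t\le1$ on $Y$ for all $t$, and the data \eqref{eq:instance} satisfy Assumption~\ref{asm:prob}(a) and (c).
\end{proposition}
\begin{proof}
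See Appendix~\ref{app:instance}.
\end{proof}

The next lemma says that $k$ iterations do not reach the end of the chain.

\begin{lemma}\label{lem:chain}
Run a deterministic Lagrangian method for $k$ iterations on \eqref{eq:instance}, with continuous costs that do not depend on the hidden data. Let $\xi_1,\ldots,\xi_K,j_1,\ldots,j_K$ be independent and uniformly distributed. With probability at least $1/2$, the output $\hat{\mathbf{x}}$ is the same for $\sigma=0$ and $\sigma=1$ and satisfies $w_K(\hat x_i/\delta)<\eta$ for all $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:lower}
Fix $n,k\ge1$, $\rho>0$, $\kappa\ge0$, and a modulus $\omega$. For every randomized Lagrangian method with $k$ iterations, the following hold:
\begin{enumerate}[(a)]
\item There is an instance on which $\mathbb{E}[\err(\hat{\mathbf{x}})]\ge R_k/5000$. Its costs are $f_i=\frac\kappa2\|\cdot\|^2$, so for $\kappa=0$ the error consists of the violation alone.
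\item If $\kappa=0$, there is an instance with linear costs and a multiplier of norm at most $\rho/2$ on which $\frac1n\mathbb{E}|F(\hat{\mathbf{x}})-F^\star|\ge R_k/5000$.
\end{enumerate}
Both instances satisfy Assumption~\ref{asm:prob} and Slater's condition. They have polytopes as domains, piecewise linear constraint functions, $d_i=O(n^2k^5)$, and $p=O(n^2k^6)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Upper Bounds}

The following lemma reduces the analysis of Algorithm~\ref{alg:main} to the choice of regularizers.

\begin{lemma}\label{lem:master}
Under Assumptions~\ref{asm:prob} and~\ref{asm:reg}, the output of Algorithm~\ref{alg:main} satisfies
\[
\err(\bar{\mathbf{x}})\le2\Gamma+\frac{4M\rho^2}{k^2}+2\tau k+\frac{4\rho\sqrt\chi\,\omega(1)}{k}.
\]
For the averaging version, the last term is absent.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:master}.
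\end{proof}

Suppose now that $X_i$ has nonempty interior and a $\vartheta$-self-concordant barrier $B_i$, where $\vartheta\ge1$. We set $B_i=+\infty$ on the boundary and write $\|h\|_x=\langle h,\nabla^2B_i(x)h\rangle^{1/2}$. We use three standard facts \cite[Theorems~4.1.5, 4.1.7, and~4.2.4]{NesBook}: for $x\in\operatorname{int}X_i$, $x'\in X_i$, and $r=\|x'-x\|_x$,
\begin{align}
&x+h\in X_i\quad\text{whenever }\|h\|_x\le1,\label{eq:B1}\\
&B_i(x')-B_i(x)-\langle\nabla B_i(x),x'-x\rangle\ge r-\ln(1+r),\label{eq:B2}\\
&\langle\nabla B_i(x),x'-x\rangle\le\vartheta .\label{eq:B3}
\end{align}
A bounded convex function can be steep only near the boundary, where the barrier is strongly curved. The next proposition quantifies this for vector-valued maps, with no dependence on $p$.

\begin{proposition}\label{prop:barrier}
Under Assumption~\ref{asm:prob}(c), for all $\delta>0$, $x\in\operatorname{int}X_i$, and $x'\in X_i$,
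\[
\|g_i(x')-g_i(x)\|^2\le2\,\omega(\delta)^2\Bigl(\min\{1,\|x'-x\|_x^2\}+\frac{\|x'-x\|^2}{\delta^2}\Bigr).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm:prob} hold and let $k\ge1$.
\begin{enumerate}[(a)]
\item With the quadratic regularizers \eqref{eq:quadreg}, Algorithm~\ref{alg:main} achieves
\[
\err(\bar{\mathbf{x}})\le6R_k+\frac{4\rho\sqrt\chi\,\omega(1)}k .
\]
\item If every $X_i$ has a $\vartheta$-self-concordant barrier, then with the regularizers \eqref{eq:barreg} it achieves
\[
\err(\bar{\mathbf{x}})\le\frac{12\rho\sqrt\vartheta\,\omega(\vartheta^{-1/2})}k+\frac{4\rho\sqrt\chi\,\omega(1)}k .
\]
\end{enumerate}
For the averaging version, the terms containing $\chi$ are absent.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

If a multiplier of norm at most $\rho/2$ exists, then \eqref{eq:twosided} turns these estimates into separate bounds on optimality and feasibility. For $\kappa=0$, \eqref{eq:modulus} gives $R_k\ge\rho\,\omega(1)/k$, so one exchange per iteration already attains the order $R_k$ on any fixed graph.

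Let $\mathcal{E}_k$ be the infimum, over randomized Lagrangian methods with $k$ iterations, of the worst expected error over all $n$-agent instances satisfying Assumption~\ref{asm:prob}.

\begin{corollary}\label{cor:main}
For all $n,k\ge1$, we have $R_k/5000\le\mathcal{E}_k\le6R_k$. Moreover, for fixed $\omega,\kappa,\rho$, the following hold:
\begin{enumerate}[(a)]
\item If $\kappa=0$, then $\mathcal{E}_k=O(1/k)$ if and only if $\omega(r)=O(r)$ as $r\to0$. For $\omega(r)=Lr^\nu$ with $0\le\nu\le1$, $\mathcal{E}_k=\Theta(k^{-(1+\nu)/2})$.
\item If $\kappa>0$, then $\mathcal{E}_k=O(1/k)$ if and only if $\omega(r)=O(\sqrt r)$ as $r\to0$. For $\omega(r)=Lr^\nu$ with $0\le\nu\le1$, $\mathcal{E}_k=\Theta(k^{-(1+\nu)/(2-\nu)})$.
\item Let $\kappa=0$ and $\omega\equiv1$. The error $12\rho/k$ is attainable when the domains are balls of any dimension, and $12\rho\sqrt d/k$ is attainable when all $d_i\le d$. Conversely, if $\rho\,C(d)/k$ is attainable for all $n,k$ on the instances with all $d_i\le d$, then $C(d)=\Omega(d^{1/10})$.
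\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Comparison with Related Works}

Table~\ref{tab:compare} lists the closest results. The violation bounds for IPLUX are stated componentwise in \cite[Theorem~1]{WWL}, but their proof controls the Euclidean norm of the queue, and hence \eqref{eq:err}. Theorem~\ref{thm:lower} with $\omega(r)=Lr$ therefore shows that the order $1/k$ of IPLUX is optimal for this error. For any modulus with $\omega(r)/r$ unbounded, it shows that no change of step-sizes, proximal terms, queue dynamics, or averaging preserves that order with a dimension-free constant. When the constraints are only bounded, regularization gives no worst-case improvement over the order $k^{-1/2}$ of subgradient methods, even for strongly convex costs.

In the other direction, Theorem~\ref{thm:upper}(b) removes the Lipschitz assumption on balls, which are the domains in the experiments of \cite{WWL}, and on all compact domains of bounded dimension. Unlike IPLUX, Algorithm~\ref{alg:main} needs compact domains and parameters that depend on $k$, $\rho$, and $\chi$.

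\begin{table}[!htb]
\centering
\caption{Rates for convex objectives. The graph and the multiplier bound are held fixed.}\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
Result & Constraint functions & Domains & Access to the constraints & Rate\\
\hline
Dual decomposition \cite{Falsone17} & convex & compact & Lagrangian & asymptotic\\
\hline
IPLUX \cite{WWL} & convex, Lipschitz & arbitrary & regularized Lagrangian & $O(1/k)$\\
\hline
Lower bounds \cite{Nem92,OuyangXu} & linear & worst case & matrix-vector products & $\Omega(1/k)$\\
\hline
Theorems~\ref{thm:lower} and~\ref{thm:upper}(a) & convex, modulus $\omega$ & compact, worst case & regularized Lagrangian & $\Theta(\omega(k^{-1/2})k^{-1/2})$\\
\hline
Theorem~\ref{thm:upper}(b) & convex, continuous, bounded & compact, $\vartheta$-barrier & regularized Lagrangian & $O(\sqrt\vartheta/k)$\\
\hline
\end{tabular}
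\end{table}

\begin{rem}
Theorem~\ref{thm:lower} counts local subproblems of the form \eqref{eq:oracle}, and is not a bound on communication. The restriction on the subproblems is essential: for $\kappa=0$, one exact minimization of $\|[g_i(x)]_+\|^2$ solves the instance in part (a). Also, the violation in part (a) is Euclidean, and we do not claim the same rate for its largest component. Part (b) does not depend on how the violation is measured.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For the Euclidean error \eqref{eq:err}, we have found the optimal dimension-free rate of Lagrangian methods under every concave modulus of continuity of the coupling constraints. With convex objectives, the Lipschitz assumption of IPLUX is exactly what a dimension-free $O(1/k)$ rate requires on general domains, whereas it can be dropped on domains with a bounded barrier parameter. We leave open the exact growth of $C(d)$ in Corollary~\ref{cor:main}(c), which lies between $d^{1/10}$ and $d^{1/2}$, as well as the optimal rates for other norms of the violation.

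\appendix

\subsection{Proof of Proposition~\ref{prop:instance}}\label{app:instance}

Points of $Y$ have nonnegative entries and squared norm at most $K+1$. The squared diameter of $Y$ is thus at most $2(K+1)\le6k$, which gives Assumption~\ref{asm:prob}(a). The components of $G$ are convex and piecewise linear.

Consider a point $y(\alpha)$, and let $m$ be the length of the longest common prefix of $\alpha$ and $\xi$. If $\sigma=0$, replace $m$ by $\min\{m,K-1\}$. By \eqref{eq:code}, at this point $w_t=1$ for $t\le m$ and $0\le w_t\le\eta/2$ for $t>m$. Hence, $\psi_t=0$ unless $t=m+1$, in which case $\psi_t\le1$. At the origin, all $w_t$ and $\psi_t$ vanish. Since $w_t$ is linear and $\sum_t\psi_t$ is convex, it follows that
\begin{equation}\label{eq:sumpsi}
0\le w_t\le1\quad\text{and}\quad\sum_{t=1}^K\psi_t\le1\qquad\text{on }Y .
\end{equation}

By \eqref{eq:G}, $G(y)$ is the sum of a vector with the entries $\psi_t(y)$ in the positions $(t,j_t)$ and a vector with all entries in $[-\varepsilon,0]$. As $\varepsilon\sqrt{KJ}=1$, \eqref{eq:sumpsi} yields $\|G(y)\|\le2$.

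Each $w_t$ is a linear function of norm at most one on its own block of $y$, so $w=(w_0,\ldots,w_K)$ is $1$-Lipschitz. Consequently, $(\psi_1,\ldots,\psi_K)$ is $2$-Lipschitz, and the vector of decoys is Lipschitz with constant $\varepsilon\sqrt J\le1$. Together with $\|G\|\le2$, this gives
\[
\|G(y)-G(y')\|\le4\min\{1,\|y-y'\|\}.
\]
By \eqref{eq:instance} and \eqref{eq:modulus}, for $x\ne x'$,
\[
\|g_i(x)-g_i(x')\|\le\omega(\delta)\min\{1,\|x-x'\|/\delta\}\le\omega(\|x-x'\|).
\]
Finally, $\|g_i\|\le\omega(\delta)/2\le\omega(1)$, so Assumption~\ref{asm:prob}(c) holds.

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We work in the coordinates $y=x/\delta$. Let $I_t=(\xi_1,j_1,\ldots,\xi_t,j_t)$, with $I_0$ empty.

\subsubsection{Unknown directions are not found by chance}
Let $0\le m<K$, and let $y\in Y$ be a function of $I_m$. We claim that, for $\sigma=1$,
\begin{equation}\label{eq:hide}
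\Pr\{w_l(y)\ge\eta\text{ for some }l>m\}\le16K/N .
\end{equation}
Condition on $I_m$, and fix a representation of $y$ as a convex combination of the points $y(\alpha)$ and, possibly, the origin. Let $\beta$ be the total weight of the words that have $\xi_{\le m+1}$ as a prefix. The $N$ equally likely values of $\xi_{m+1}$ select disjoint sets of words, so $\mathbb{E}\beta\le1/N$. By \eqref{eq:code}, $w_l(y)\le\beta+\eta/2$ for all $l>m$. Markov's inequality gives $\Pr\{\beta\ge\eta/2\}\le2/(N\eta)=16K/N$, which proves \eqref{eq:hide}.

\subsubsection{A simulated run}
For $0\le t\le k$, let $G^t$ be obtained from $G$ by replacing every component in the groups $t+1,\ldots,K$ with the constant $-\varepsilon$. Then $G^t\le G$, and $G^t$ is determined by $I_t$. In particular, it does not depend on $\sigma$, because $t<K$.

In the \emph{simulated run}, the queries of iteration $t$ are answered with $G^t$ in place of $G$. (If the method is undefined on some sequence of answers, extend it arbitrarily.) By induction, the queries of iteration $t$ in this run are functions of $I_{t-1}$, and the output is a function of $I_k$.

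Consider a query $(\lambda,\varphi)$ of iteration $t$ in the simulated run. Let $y^-$ and $y^+$ be the minimizers returned under $G^{t-1}$ and $G^t$, respectively. They are functions of $I_{t-1}$ and $I_t$, respectively. Put $S=\sum_{j=1}^J\lambda_{t,j}$ and $\lambda'=\lambda_{t,j_t}$. We call the query \emph{typical} if, with $\sigma=1$,
\begin{enumerate}[(i)]
\item $w_t(y^-)<\eta$;
\item $S=0$ or $\lambda'<\eta\varepsilon S/2$;
\item $w_l(y^+)<\eta$ for all $l>t$.
\end{enumerate}
These conditions then hold for $\sigma=0$ as well.

By \eqref{eq:hide}, each of (i) and (iii) fails with probability at most $16K/N$. If $S>0$, then at most $2/(\eta\varepsilon)$ indices $j$ satisfy $\lambda_{t,j}\ge\eta\varepsilon S/2$. Since $j_t$ is independent of $I_{t-1}$, (ii) fails with probability at most $2/(\eta\varepsilon J)=16K/N$. We also apply \eqref{eq:hide} with $m=k$ to each of the $n$ simulated outputs. Thus, with probability at least
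\[
1-n(3k+1)\frac{16K}{N}\ge1-\frac{48nK^2}{N}\ge\frac12,
\]
all queries are typical and all simulated outputs satisfy $w_K<\eta$.

\subsubsection{Typical queries receive the true answer}
Fix a typical query of iteration $t$. We first show that
\begin{equation}\label{eq:front}
w_t(y^+)<2\eta .
\end{equation}
Let $\Phi$ be the function minimized in \eqref{eq:oracle} under $G^{t-1}$. Under $G^t$, the function minimized is
\[
\Phi+a\bigl(\lambda'\psi_t+\varepsilon(S-\lambda')\pi_t\bigr).
\]
If $S=0$, then $y^+=y^-$, and \eqref{eq:front} follows from (i). Otherwise, compare the values of this function at $y^+$ and $y^-$. Since $0\le\psi_t\le1$, and $\pi_t(y^-)=0$ by (i),
\[
\Phi(y^+)+a\varepsilon(S-\lambda')\pi_t(y^+)\le\Phi(y^-)+a\lambda' .
\]
The value $\Phi(y^-)$ is finite and at most $\Phi(y^+)$. Moreover, (ii) implies $S-\lambda'\ge S/2$. Hence, $\pi_t(y^+)\le2\lambda'/(\varepsilon S)<\eta$, which is \eqref{eq:front}.

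By \eqref{eq:front}, (iii), and $w_l\ge0$, for every $l>t$ we have $w_{l-1}-w_l-2\eta<0$ and $w_l-\eta<0$ at $y^+$. Therefore, $\psi_l$ and $\pi_l$ vanish near $y^+$ for all $l>t$. That is, $G=G^t$ in a neighborhood of $y^+$, for either value of $\sigma$.

Because $\lambda\ge\mathbf{0}$ and $G\ge G^t$, the function minimized under $G$ dominates the one minimized under $G^t$, with equality at $y^+$. Its set of minimizers thus contains $y^+$ and is contained in the set of minimizers under $G^t$. Hence, $y^+$ is also its lexicographically smallest minimizer, and the germs at $y^+$ coincide.

On the event found in the second step, induction on $t$ now shows that the true runs for $\sigma=0$ and $\sigma=1$ both coincide with the simulated run. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We prove the bounds for a deterministic method, on average over a fixed distribution of the hidden data. Averaging over the random seed and selecting the worst instance then gives the theorem.

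Use \eqref{eq:instance} with $\delta=\delta_k/70$. By \eqref{eq:modulus} and $K\le2k$,
\begin{equation}\label{eq:amp}
\frac{\rho a}{\sqrt K}\ge\frac{R_k}{280\sqrt2}\ge\frac{R_k}{400}.
\end{equation}
Let $b=K(2\eta+\varepsilon)=\frac14+\frac1N\le\frac13$. Dropping the positive parts in the $\psi_t$'s and summing, we obtain
\begin{equation}\label{eq:telescope}
\sum_{t=1}^KG_{t,j_t}(y)\ge w_0(y)-w_K(y)-b,\quad\forall y\in Y .
\end{equation}
The decoys are strictly negative on $Y$, because $\pi_t\le1-\eta$. Also, by continuity, a strictly feasible point can be moved into the relative interior of the domains, as Slater's condition in \cite{WWL} requires.

\subsubsection{Part (a)}
Take $Y=Y_1$, $\sigma=1$, and $f_i=\frac\kappa2\|\cdot\|^2$. At $y(\xi)$, all $w_t$ equal $1$ and all $\psi_t$ vanish. Thus, the point with $x_i=\delta y(\xi)$ for all $i$ is strictly feasible, and
\[
\frac{F^\star}n\le\frac\kappa2\delta^2(K+1)\le\frac{3\kappa k\delta_k^2}{9800}\le\frac{R_k}{3200}.
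\]
On $Y_1$ we have $w_0=1$. On the event of Lemma~\ref{lem:chain}, the right-hand side of \eqref{eq:telescope} is therefore at least $1-\eta-b\ge1/2$ at every $\hat x_i/\delta$. So $K$ of the components of $\sum_ig_i(\hat x_i)$ add up to at least $na/2$, and
\[
\frac1n\Bigl\|\Bigl[\sum_{i=1}^ng_i(\hat x_i)\Bigr]_+\Bigr\|\ge\frac a{2\sqrt K}.
\]
The event has probability at least $1/2$, and $F\ge0$ always. By \eqref{eq:amp},
\[
\mathbb{E}[\err(\hat{\mathbf{x}})]\ge\frac{\rho a}{4\sqrt K}-\frac{R_k}{3200}\ge\frac{R_k}{3200}.
\]

\subsubsection{Part (b)}
Take $Y=Y_0$ and $f_i(x)=-c\,w_0(x/\delta)$ with $c=\rho a/(2\sqrt K)$. Let $\sigma$ be uniform and independent of the other hidden data. The origin is strictly feasible for both values of $\sigma$.

If $\sigma=1$, the feasible point with $x_i=\delta y(\xi)$ minimizes every $f_i$. Hence, $F^\star=-nc$, and $\mathbf{0}$ is a multiplier.

If $\sigma=0$, consider $y^\circ=(2\eta+\varepsilon)\sum_{t=0}^{K-1}y(\xi_{\le t})$, which belongs to $Y_0$ since $b\le1$. We have $w_t(y^\circ)=(K-t)(2\eta+\varepsilon)$ for $0\le t\le K$, so $\psi_t(y^\circ)=\varepsilon$ for all $t$. The point with $x_i=\delta y^\circ$ is therefore feasible and has cost $-ncb$. Let $\lambda^\star$ have the entry $c/a$ in each position $(t,j_t)$ and zeros elsewhere. Since $w_K=0$, \eqref{eq:telescope} gives $f_i+\langle\lambda^\star,g_i\rangle\ge-cb$ on $X_i$. Hence, $F^\star=-ncb$, and $\lambda^\star$ is a multiplier of norm $c\sqrt K/a=\rho/2$.

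The two values of $F^\star/n$ differ by at least $2c/3$. On the event of Lemma~\ref{lem:chain}, $F(\hat{\mathbf{x}})$ does not depend on $\sigma$, so the average of $|F(\hat{\mathbf{x}})-F^\star|/n$ over $\sigma$ is at least $c/3$. By \eqref{eq:amp},
\[
\frac1n\mathbb{E}|F(\hat{\mathbf{x}})-F^\star|\ge\frac c6\ge\frac{R_k}{4800}.
\]

\subsection{Proof of Lemma~\ref{lem:master}}\label{app:master}

Bold letters denote stacked vectors. Let $\mathbf{W}=W\otimes I_p$, $M'=M+\gamma$, $\varphi(\mathbf{x})=\sum_i\varphi_i(x_i)$, and $P(\mathbf{x})=F(\mathbf{x})+\rho\|[\sum_ig_i(x_i)]_+\|$. The function $P$ is convex. For $\boldsymbol\lambda\in\Lambda^n$, define
\begin{align*}
D(\boldsymbol\lambda)&=\min_{\mathbf{x}}\Bigl\{F(\mathbf{x})+\varphi(\mathbf{x})+\sum_i\langle\lambda_i,g_i(x_i)\rangle\Bigr\}-\frac\gamma2\langle\boldsymbol\lambda,\mathbf{W}\boldsymbol\lambda\rangle,\\
D_t(\boldsymbol\lambda)&=F(\mathbf{x}(t))+\varphi(\mathbf{x}(t))+\langle\boldsymbol\lambda,\mathbf{e}(t)\rangle+\frac\gamma2\langle\mathbf{u}(t),\mathbf{W}\mathbf{u}(t)\rangle,
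\end{align*}
where the minimum is over $X_1\times\cdots\times X_n$. All of $\mathbf{u}(t),\mathbf{v}(t),\mathbf{q}(t)$ lie in $\Lambda^n$. We claim that
\begin{equation}\label{eq:model}
D_t(\boldsymbol\lambda)-\frac{M'}2\|\boldsymbol\lambda-\mathbf{u}(t)\|^2-n\tau\le D(\boldsymbol\lambda)\le D_t(\boldsymbol\lambda),\quad\forall\boldsymbol\lambda\in\Lambda^n .
\end{equation}
The upper bound follows by inserting $\mathbf{x}(t)$ in the minimum and replacing the concave quadratic by its tangent at $\mathbf{u}(t)$. For the lower bound, apply Assumption~\ref{asm:reg}(a) at $u_i(t)$, and use
\[
\frac{\|h\|^2}{2M}+\langle\lambda_i-u_i(t),h\rangle\ge-\frac M2\|\lambda_i-u_i(t)\|^2
\]
with $h=g_i(x_i)-g_i(x_i(t))$. In addition, the quadratic differs from its tangent by at most $\frac\gamma2\|\boldsymbol\lambda-\mathbf{u}(t)\|^2$, as the eigenvalues of $W$ lie in $[0,1]$. This proves \eqref{eq:model}.

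Let $A_t=t(t+1)/2$. Then $A_t(1-\theta_t)=A_{t-1}$, $A_t\theta_t=t$, and $A_t\theta_t^2\le2$. Moreover, $\mathbf{v}(t)-\mathbf{u}(t)=\theta_t(\mathbf{q}(t)-\mathbf{q}(t-1))$. Since $D_t$ is affine, \eqref{eq:model} gives
\[
A_tD(\mathbf{v}(t))\ge A_{t-1}D(\mathbf{v}(t-1))+tD_t(\mathbf{q}(t))-M'\|\mathbf{q}(t)-\mathbf{q}(t-1)\|^2-n\tau A_t .
\]
The point $\mathbf{q}(t)$ maximizes $tD_t(\cdot)-M'\|\cdot-\mathbf{q}(t-1)\|^2$ over $\Lambda^n$. By strong concavity, for every $\boldsymbol\lambda\in\Lambda^n$,
\[
tD_t(\mathbf{q}(t))-M'\|\mathbf{q}(t)-\mathbf{q}(t-1)\|^2\ge tD_t(\boldsymbol\lambda)-M'\|\boldsymbol\lambda-\mathbf{q}(t-1)\|^2+M'\|\boldsymbol\lambda-\mathbf{q}(t)\|^2 .
\]
We combine these inequalities and sum over $t$. Using $\|\boldsymbol\lambda\|^2\le n\rho^2$, $A_k\ge k^2/2$, and $\sum_tA_t\le kA_k$, we get
\[
D(\mathbf{v}(k))\ge\frac1{A_k}\sum_{t=1}^ktD_t(\boldsymbol\lambda)-n\Bigl(\frac{2M'\rho^2}{k^2}+\tau k\Bigr).
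\]
Now take $\lambda_1=\cdots=\lambda_n=\lambda\in\Lambda$. Then $\mathbf{W}\boldsymbol\lambda=\mathbf{0}$, so $D_t(\boldsymbol\lambda)\ge F(\mathbf{x}(t))+\varphi(\mathbf{x}(t))+\langle\lambda,\sum_ig_i(x_i(t))\rangle$. Applying Jensen's inequality and maximizing over $\lambda$, we obtain
\begin{equation}\label{eq:Dlow}
P(\bar{\mathbf{x}})+\varphi(\bar{\mathbf{x}})\le D(\mathbf{v}(k))+n\Bigl(\frac{2M'\rho^2}{k^2}+\tau k\Bigr).
\end{equation}
In particular, $\varphi(\bar{\mathbf{x}})$ is finite.

To bound $D(\mathbf{v}(k))$ from above, let $\mathbf{x}^\star$ be an optimal solution, $\tilde{\mathbf{x}}=(\bar{\mathbf{x}}+\mathbf{x}^\star)/2$, and $\bar v=\frac1n\sum_iv_i(k)\in\Lambda$. For $n\ge2$, inserting $\tilde{\mathbf{x}}$ in the definition of $D$ gives
\begin{align}
D(\mathbf{v}(k))&\le P(\tilde{\mathbf{x}})+\varphi(\tilde{\mathbf{x}})+\sum_{i=1}^n\Bigl(\langle v_i(k)-\bar v,g_i(\tilde x_i)\rangle-\frac\gamma{2\chi}\|v_i(k)-\bar v\|^2\Bigr)\nonumber\\
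&\le\frac{P(\bar{\mathbf{x}})+F^\star}2+\varphi(\bar{\mathbf{x}})+n\Gamma+\frac{n\chi\,\omega(1)^2}{2\gamma}.\label{eq:Dup}
\end{align}
The second step uses the convexity of $P$, Assumption~\ref{asm:reg}(b), and $\|g_i\|\le\omega(1)$. For $n=1$, \eqref{eq:Dup} holds without its last term. The quantity $\varphi(\bar{\mathbf{x}})$ cancels between \eqref{eq:Dlow} and \eqref{eq:Dup}, which leaves
\[
\err(\bar{\mathbf{x}})\le2\Gamma+\frac{4M\rho^2}{k^2}+2\tau k+\frac{4\gamma\rho^2}{k^2}+\frac{\chi\,\omega(1)^2}{\gamma}.
\]
By the choice of $\gamma$, the last two terms add up to $4\rho\sqrt\chi\,\omega(1)/k$. Both are absent for $n=1$.

Finally, the averaging version is Algorithm~\ref{alg:main} for a single agent with domain $X_1\times\cdots\times X_n$, cost $F/n$, constraint map $\frac1n\sum_ig_i$, and regularizer $\varphi/n$. These data satisfy Assumption~\ref{asm:reg} with the same constants, by the convexity of $\|\cdot\|^2$. The proof for one agent uses neither the diameter nor the modulus, so it applies and yields the bound without the term containing $\chi$.

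\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

We may assume $h:=x'-x\ne\mathbf{0}$. Let $s=\max\{\|h\|_x,\|h\|/\delta\}$.

If $s>1$, then $\max\{1,\|h\|^2/\delta^2\}\le\min\{1,\|h\|_x^2\}+\|h\|^2/\delta^2$, and the claim follows from \eqref{eq:modulus}.

If $s\le1$, the points $x_\pm=x\pm h/s$ belong to $X_i$ by \eqref{eq:B1}, and they lie within distance $\delta$ of $x$. Difference quotients of a convex function along a line are nondecreasing. Hence, componentwise,
\[
-s\bigl(g_i(x_-)-g_i(x)\bigr)\le g_i(x')-g_i(x)\le s\bigl(g_i(x_+)-g_i(x)\bigr).
\]
The square of a number lying between two others is at most the sum of their squares. Summing over the components, we get
\[
\|g_i(x')-g_i(x)\|^2\le s^2\bigl(\|g_i(x_-)-g_i(x)\|^2+\|g_i(x_+)-g_i(x)\|^2\bigr)\le2s^2\omega(\delta)^2 .
\]
Since $s^2\le\min\{1,\|h\|_x^2\}+\|h\|^2/\delta^2$ in this case, the claim follows.

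\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix any $x_i^\circ\in X_i$. In each part, we verify Assumption~\ref{asm:reg} and then apply Lemma~\ref{lem:master}.

\subsubsection{Part (a)}
Let $\kappa'=R_k/(k\delta_k^2)\ge\kappa$, and take
\begin{equation}\label{eq:quadreg}
\varphi_i(x)=\frac{\kappa'-\kappa}2\|x-x_i^\circ\|^2,\qquad M=\frac{k\,\omega(\delta_k)^2}{R_k},\qquad\tau=\frac{R_k}{2k},\qquad\Gamma=\frac{R_k}2 .
\end{equation}
If $\delta_k<k^{-1/2}$, then $\kappa'=\kappa$. Otherwise, $\kappa'=R_k$. In both cases $0\le\varphi_i\le\Gamma$ on $X_i$, so Assumption~\ref{asm:reg}(b) holds. The function $\mathcal{L}$ in Assumption~\ref{asm:reg}(a) is $\kappa'$-strongly convex. By \eqref{eq:modulus},
\[
\mathcal{L}(x')-\mathcal{L}(x)\ge\frac{R_k}{2k}\cdot\frac{\|x'-x\|^2}{\delta_k^2}\ge\frac{R_k}{2k}\Bigl(\frac{\|g_i(x')-g_i(x)\|^2}{\omega(\delta_k)^2}-1\Bigr),
\]
which is Assumption~\ref{asm:reg}(a). Since $\rho^2\omega(\delta_k)^2=kR_k^2$, the first three terms in Lemma~\ref{lem:master} equal $R_k$, $4R_k$, and $R_k$.

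\subsubsection{Part (b)}
Let $\bar\omega=\omega(\vartheta^{-1/2})$ and $\mu=2\rho\bar\omega/(k\sqrt\vartheta)$, and take
\begin{equation}\label{eq:barreg}
\varphi_i(x)=\mu\Bigl(B_i(x)+\frac\vartheta4\|x-x_i^\circ\|^2\Bigr),\qquad M=\frac{4\bar\omega^2}\mu,\qquad\tau=0,\qquad\Gamma=\mu\vartheta .
\end{equation}
The minimizer $x$ of $\mathcal{L}$ lies in $\operatorname{int}X_i$, where $\varphi_i$ is differentiable. Thus, $-\nabla\varphi_i(x)$ is a subgradient of $f_i+\langle\lambda,g_i\rangle$ at $x$. Using \eqref{eq:B2}, the inequality $r-\ln(1+r)\ge\frac14\min\{1,r^2\}$, and Proposition~\ref{prop:barrier} with $\delta=\vartheta^{-1/2}$, we obtain
\begin{align*}
\mathcal{L}(x')-\mathcal{L}(x)&\ge\varphi_i(x')-\varphi_i(x)-\langle\nabla\varphi_i(x),x'-x\rangle\\
&\ge\frac\mu4\bigl(\min\{1,\|x'-x\|_x^2\}+\vartheta\|x'-x\|^2\bigr)\ge\frac\mu{8\bar\omega^2}\|g_i(x')-g_i(x)\|^2 .
\end{align*}
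This is Assumption~\ref{asm:reg}(a).

Assumption~\ref{asm:reg}(b) is trivial if $x$ is on the boundary. For $x\in\operatorname{int}X_i$ and $x_s=x+s(x'-x)$ with $0\le s\le1/2$, \eqref{eq:B3} gives
\[
\frac{d}{ds}B_i(x_s)=\frac{\langle\nabla B_i(x_s),x'-x_s\rangle}{1-s}\le\frac\vartheta{1-s}.
\]
Hence, $\varphi_i(x_{1/2})\le\varphi_i(x)+\mu\vartheta(\ln2+\frac14)\le\varphi_i(x)+\Gamma$. The first three terms in Lemma~\ref{lem:master} now equal $4\rho\bar\omega\sqrt\vartheta/k$, $8\rho\bar\omega\sqrt\vartheta/k$, and $0$.

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

The two-sided bound on $\mathcal{E}_k$ combines Theorem~\ref{thm:lower}(a) with the averaging version in Theorem~\ref{thm:upper}(a).

For (a), note that $kR_k=\rho\,\omega(r)/r$ at $r=k^{-1/2}$, and that $\omega(r)/r$ is nonincreasing.

For (b), when $k$ is large, $\delta_k$ is the unique solution of $\kappa k^{3/2}\delta^2=\rho\,\omega(\delta)$, and $R_k=\kappa k\delta_k^2$. Solving this equation for $\omega(r)=Lr^\nu$ gives the stated exponent. In general, $R_k=O(1/k)$ means that $\delta_k\le C/k$ for some $C>0$ and all large $k$. Since $\omega(\delta)/\delta^2$ is strictly decreasing, this is equivalent to $\rho\,\omega(C/k)\le\kappa C^2k^{-1/2}$ for all large $k$. By monotonicity of $\omega$, the latter implies $\omega(r)=O(\sqrt r)$. Conversely, if $\omega(r)\le L\sqrt r$ near zero, it holds as soon as $\kappa C^{3/2}\ge\rho L$.

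For (c), the function $-\ln(r^2-\|x-x^\circ\|^2)$ is a $1$-self-concordant barrier for the ball with center $x^\circ$ and radius $r$ \cite[Section~4.2]{NesBook}. Every convex body in $\R^d$ has a $d$-self-concordant barrier \cite{LeeYue}. A domain with empty interior is treated within its affine hull, and for a singleton $\varphi_i=0$ satisfies Assumption~\ref{asm:reg}. The upper bounds thus follow from the averaging version in Theorem~\ref{thm:upper}(b). For the converse, take $n=1$. The instance in Theorem~\ref{thm:lower}(a) has dimension at most $C_0k^5$ for an absolute constant $C_0$. For $d\ge C_0$, the choice $k=\lfloor(d/C_0)^{1/5}\rfloor$ gives $C(d)\ge\sqrt k/5000=\Omega(d^{1/10})$.

\end{document}
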